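\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\mx}{\mathsf{MAX}}
\newcommand{\all}{\mathsf{ALL}}
\newcommand{\hall}{\mathsf{HALL}}
\newcommand{\dall}{\mathsf{DALL}}
\newcommand{\CUSUM}{\mathsf{CUSUM}}
\newcommand{\add}{\mathsf{SADD}}
\newcommand{\tfa}{\mathsf{ARL2FA}}
\newcommand{\spfi}{\mathsf{SPFI}}
\newcommand{\ex}{\mathsf{EX}}
\newcommand{\wsn}{\mathsf{WSN}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Best Local Decision Rule for Unanimous Fusion\\ in Large Extent Wireless Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
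\maketitle

\begin{abstract}
We consider quickest detection and isolation of an event in a large extent wireless sensor network ($\wsn$). Each sensor keeps a one--bit local decision, and an alarm is raised when all the sensors that cover some subregion have decision 1 in the same slot. The procedures $\mx$, $\all$ and $\hall$ of Premkumar, Kumar and Kuri \cite{pkk} use this fusion rule with three different local rules. {\em We ask which local rule is the best possible.} Let $m\geq2$ be the least number of sensors that cover a point, and let $\gamma$ be the required average run length to false alarm. The best known delay for this fusion rule exceeds the centralised delay by a term of order $\sqrt{\ln\gamma}$. For the Gaussian Boolean sensing model, we prove that the minimum excess over all local rules has the exact order $(\ln\gamma)^{(m-1)/(2m)}$. It is attained by $\CUSUM$ detectors whose thresholds follow a deterministic schedule, and the probability of false isolation still decays as a power of $\gamma$. We bound the coefficient in terms of the clique number and the chromatic number $\chi$ of the overlaps between sensor sets, and the bounds coincide when these numbers are equal. For $m=2$ the minimum excess is then asymptotic to $\frac56\left(\frac{3\pi}{2}\ln\gamma\right)^{1/4}\sqrt{\chi/(2I)}$, where $I$ is the Kullback--Leibler divergence at one sensor. No local rule that restarts at the zeros of its $\CUSUM$, and hence no hysteresis, improves on the order $\sqrt{\ln\gamma}$.
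\end{abstract}

\section{Introduction}
When a $\wsn$ monitors a large region, an event changes the observations of only a few nearby sensors. These sensors must detect the event quickly, report where it is, and stay quiet the rest of the time. A simple way to organise this was proposed in \cite{pkk}. Each sensor reduces its data to one bit, and a set of sensors that covers a subregion raises the alarm when all its bits equal 1. We call this {\em unanimous fusion}. The node that performs it needs neither memory nor arithmetic.

With the fusion rule fixed, what remains to be designed is the local rule. In \cite{pkk}, the bit is 1 if the local $\CUSUM$ has ever reached a threshold ($\mx$), if it is now above the threshold ($\all$), or if it has reached the threshold since it was last zero ($\hall$). Each of these procedures waits for the slowest sensor of a set, even when the other sensors have evidence to spare. This appears to be unavoidable, since no sensor knows which one is the slowest.

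In this paper, {\em we minimise the detection delay over all local rules.} We find that asymptotically almost all of the wait can be removed. The sensors use their common slot clock to try a different division of the required evidence in every slot. The remaining delay is the error of a vector quantiser that may only round upwards, and no local rule does better.

\subsection{Discussion of Related Literature}
Centralised detection/isolation was studied by Nikiforov \cite{nikiforov} and Tartakovsky \cite{tartakovsky}. Under a false alarm constraint alone, the optimal centralised delay is known up to a bounded term \cite{pollak}, \cite{fs}.

Mei \cite{mei} showed that in a collocated network the delay of $\all$ exceeds the optimum by $O(\sqrt{\ln\gamma})$. Second--order terms of this size, for $\all$ and for related rules that count local alarms, were studied by Tartakovsky and Kim \cite{tk}, Banerjee and Fellouris \cite{bf}, and Li and Huang \cite{lh}. Nadgir et al.\ \cite{nadgir} analysed two $\CUSUM$ based local rules. For large extent networks, \cite{pkk} gave delay bounds that match the centralised delay in order of magnitude. These works analyse particular local rules. We know of no earlier rule with excess delay $o(\sqrt{\ln\gamma})$ under unanimous fusion, and of no second--order lower bound valid for all local rules.

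A smaller loss is possible with a more capable fusion centre. In the scheme of Fellouris and Moustakides \cite{fm}, the sensors report throughout the pre--change period, and the centre runs its own $\CUSUM$ on the reports. Such schemes lie outside the class considered here. Nguyen, Wainwright and Jordan \cite{nwj} showed, for decentralised sequential testing, that local quantisers which vary with time can outperform stationary ones.

Our proofs adapt several known ideas. The choice of an unfavourable change time is due to Lai \cite{lai}. The passage from a uniform to a Gaussian source follows the high resolution quantisation theory of Zador \cite{zador} and of Bucklew and Wise \cite{bw}. In the plane we use a decomposition into staircase cells, as in work on covering by triangles \cite{janus}, \cite{sw}. The optimal L--shaped cell is familiar from double loop networks \cite{wc}.

\subsection{Summary of Contributions}
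\begin{enumerate}
\item We propose the procedure $\dall$ ({\bf D}ithered {\bf ALL}) and bound its false alarm, false isolation and delay performance (Theorems~\ref{thm:errors} and~\ref{thm:upper}). Its excess delay is $O((\ln\gamma)^{(m-1)/(2m)})$.
\item We prove a lower bound of the same order for arbitrary local rules, with unlimited memory and shared randomness (Theorem~\ref{thm:lower}). The two bounds determine the coefficient whenever a clique number equals a chromatic number (Theorem~\ref{thm:main}). This includes collocated networks and the hexagonal deployment of \cite{pkk}. The lower bound also shows that overlaps between sensor sets can strictly increase the coefficient.
\item The coefficient contains a geometric constant. We evaluate it for $m=2$ and bound it for every $m$ (Theorem~\ref{thm:kappa}).
\item We show that rules which restart at the zeros of the local $\CUSUM$ have excess delay at least of order $\sqrt{\ln\gamma}$, with the coefficient attained by $\all$ and $\hall$ (Theorem~\ref{thm:regen}).
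\end{enumerate}

\section{System Model}
\subsection{Event and Measurement Model}
We use the Boolean sensing model of \cite{pkk}. There are $n$ time--synchronised sensors. The region of interest is partitioned into nonempty subregions $\cA_1,\dots,\cA_N$, and $\cN_i$ is the set of sensors that cover $\cA_i$. These {\em detection sets} are distinct. In slot $k\geq1$, sensor $s$ observes $X_k^{(s)}$. The observations are independent and Gaussian with variance $\sigma^2$. If an event occurs in $\cA_i$ at time $T$, the mean of $X_k^{(s)}$ is $h_e>0$ for $s\in\cN_i$ and $k\geq T$, and is zero otherwise. We write $\Pb_T^{(i)}$ for this law, and $\Pb_\infty$ for the law with no event.

Let $I=h_e^2/(2\sigma^2)$, and let $Z_k^{(s)}$ be the log likelihood--ratio of $X_k^{(s)}$. It has variance $2I$, and mean $I$ if the sensor is affected and $-I$ if it is not. The local $\CUSUM$ is $C_0^{(s)}=0$, $C_k^{(s)}=(C_{k-1}^{(s)}+Z_k^{(s)})^+$. We use the standard bound
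\begin{equation}\label{eq:tail}
\Pb_\infty\{C_k^{(s)}\geq x\}\leq e^{-x},\qquad x\geq0 .
\end{equation}
For a change time $T$ and an affected sensor $s$, put $S_u^{(s)}=\sum_{k=T}^{T-1+u}Z_k^{(s)}$. Then $C^{(s)}_{T-1+u}\geq S_u^{(s)}$.

\subsection{Local Decisions and Their Fusion}
\begin{definition}
In a {\bf unanimous procedure}, the local decision $D_k^{(s)}\in\{0,1\}$ is an arbitrary measurable function of $k$, of $X_1^{(s)},\dots,X_k^{(s)}$, and of a random seed that is shared by all sensors and independent of the observations. The alarm time is
\[
\tau=\inf\{k:\ \text{for some } i,\ D_k^{(s)}=1\ \text{for all } s\in\cN_i\},
\]
and the isolation decision $L$ is an index $i$ that raises the alarm.
\end{definition}

\subsection{Overlap of the Detection Sets}
Let $m=\min_i|\cN_i|$. We assume $m\geq2$. A detection set is {\em critical} if it has $m$ sensors, and {\em minimal} if it contains no other detection set.

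\begin{definition}
The {\bf chromatic number} $\chi$ is the least number of colours with which the sensors can be coloured so that every critical set receives $m$ different colours. A {\em clique} is a set of at least $m$ sensors all of whose $m$--element subsets are critical sets. The {\bf clique number} $\omega$ is the largest size of a clique.
\end{definition}
We have $m\leq\omega\leq\chi$. For $m=2$ these are the usual parameters of the graph whose edges are the critical sets. Finally, let $b=\min\{|\cN_j\setminus\cN_i|:\cN_j\not\subseteq\cN_i\}\geq1$. If $N=1$, false isolation cannot occur and we put $b=m$.

\section{Problem Formulation}
The performance measures are
\begin{align*}
\tfa(\tau)&=\Ex_\infty[\tau],\\
\add(\tau)&=\max_i\ \sup_{T}\ \Ex_T^{(i)}[\tau-T\mid\tau\geq T],\\
\spfi(\tau)&=\max_{i,j:\ \cN_j\not\subseteq\cN_i}\ \sup_{T}\ \Pb_T^{(i)}\{L=j\mid\tau\geq T\},
\end{align*}
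where $T$ ranges over the times with $\Pb_\infty\{\tau\geq T\}>0$. The false isolation constraint of \cite{pkk} involves only $T=1$. Our results hold for either version, since the upper bound controls $\spfi$ and the lower bound uses no isolation constraint.

The network and $I$ are fixed, and $\gamma\to\infty$. Put
\[
A=\ln\gamma,\qquad t_0=\frac{A}{mI},\qquad \beta=\sqrt{\frac{2A}{mI^2}},\qquad \delta=\beta^{1-1/m}.
\]
Under the false alarm constraint alone, the optimal centralised delay is $t_0+O(1)$ \cite{pollak}, \cite{fs}. To first order, $\beta$ is the standard deviation of the time that one affected sensor takes to collect evidence $A/m$. We wish to find the {\em minimum excess delay}
\[
\ex(\gamma,\alpha)=\inf\{\add(\tau):\ \tau\text{ unanimous},\ \tfa(\tau)\geq\gamma,\ \spfi(\tau)\leq\alpha\}-t_0 .
\]

The following heuristic explains the scale $\delta$. The false alarm constraint requires the thresholds of a critical set to add up to about $A$, but it does not require them to be equal. The divisions of $A$ that are likely to be useful fill a region of dimension $m-1$ and diameter of order $\beta$. In $u$ slots one can try $u$ divisions, which are spaced about $\beta u^{-1/(m-1)}$ apart. The waiting time and the spacing balance at $u=\delta$.

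\section{Optimal Local Decision Rules}
\subsection{Rounding Up in $\R^m$}
For $x\in\R^m$, call $\bar x=\frac1m\sum_a x_a$ the {\em level} of $x$, and put $x^\perp=x-\bar x\one$. Inequalities between vectors are coordinatewise. For $Q\subset\R^m$, define
\[
d(x,Q)=\inf\{\bar q-\bar x:\ q\in Q,\ q\geq x\},\qquad
\kappa_m=\inf_{Q\text{ finite, nonempty}}|Q|^{1/m}\int_{[0,1]^m}d(x,Q)\,dx ,
\]
with $\inf\emptyset=\infty$.

\begin{theorem}\label{thm:kappa}
We have $\kappa_2=5/(6\sqrt3)$. For every $m\geq2$,
\[
\frac{(m!)^{1/m}}{m+1}\ \leq\ \kappa_m\ \leq\ \min\left\{\frac12,\ \Gamma\Big(1+\frac1m\Big)\frac{(m!)^{1/m}}{m}\right\}.
\]
In particular, $\kappa_m\to1/e$ as $m\to\infty$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:kappa}.\end{IEEEproof}

The constants in our delay bounds are
\begin{equation}\label{eq:constants}
K_m=\kappa_m\,m^{\frac1{2m}}J_m,\qquad
J_m=(2\pi)^{\frac{m-1}{2m}}\Big(1+\frac1m\Big)^{\frac{m^2-1}{2m}},\qquad
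\theta(j)=\left[\frac1m\binom{j}{m-1}\right]^{1/m}.
\end{equation}
Note that $\theta(m)=1$ and that $\theta$ is strictly increasing for $j\geq m$.

\subsection{The $\dall$ Procedure}
Let $c=\frac1m\ln(2N\gamma)$ and $V=A^{3/4}$. Fix a colouring with $\chi$ colours, and number the colours. The design parameter is a locally finite multiset $Q\subset\R^m$ whose points satisfy $\bar q\geq0$ and $I|q^\perp|_\infty\leq V$. The local decision is
\[
D_k^{(s)}=1\quad\text{if and only if}\quad C_k^{(s)}\geq c_k^{(s)}.
\]
The thresholds $c_k^{(s)}$ are read from a queue of {\em jobs}, which are of two kinds.
\begin{enumerate}
\item For each $q\in Q$ and each set $F$ of $m-1$ colours, a {\em regular job} $(q,F)$ is released at time $\bar q$. When it is served, the sensors with the $a$th smallest colour of $F$ use the threshold $c+I(\bar q-q_a)$, for $1\leq a\leq m-1$. All the other sensors use $c+I(\bar q-\min_{1\leq a\leq m}q_a)$.
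\item For each minimal set $\cN_j$ that is not critical, an {\em extra job} is released at each of the times $0,\delta,2\delta,\dots$. When it is served, the sensors of $\cN_j$ use the threshold $c-V$, and all the others use $+\infty$.
\end{enumerate}
Slot $k$ serves the oldest unserved job released at or before time $k$, with ties broken in a fixed way. If there is no such job, the slot is idle and all thresholds are $+\infty$. The schedule does not depend on the data, so it needs no communication.

Suppose that an event occurs in $\cA_i$ at time $T$. Let $\zeta$ be the first $u\geq1$ for which some detection set $\cN_j\subseteq\cN_i$ satisfies $S_u^{(s)}\geq c^{(s)}_{T-1+u}$ for all $s\in\cN_j$. Put $\zeta^*=\max_i\sup_T\Ex_T^{(i)}[\zeta]$. We have $\tau\leq T-1+\zeta$, and $\zeta$ is independent of the pre--change observations. Hence
\begin{equation}\label{eq:zeta}
\add(\tau^{\dall})\leq\zeta^* .
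\end{equation}

\subsection{False Alarm and False Isolation}
\begin{theorem}\label{thm:errors}
For all large $\gamma$ and every $Q$ as above,
\[
\tfa(\tau^{\dall})\geq\gamma,\qquad \spfi(\tau^{\dall})\leq\zeta^*e^{-b(c-V)} .
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:errors}.\end{IEEEproof}

\noindent{\bf Remark:} All thresholds are at least $c-V$. By \eqref{eq:tail}, before the change a sensor has decision 1 with probability at most $\gamma^{-1/m+o(1)}$ in each slot. This is the exponent that \eqref{eq:tail} gives for $\all$.

\subsection{Supremum Average Detection Delay}
\begin{theorem}\label{thm:upper}
The multiset $Q=Q(\gamma)$ can be chosen so that
\[
\add(\tau^{\dall})\leq\zeta^*\leq t_0+\big(K_m\theta(\chi)+o(1)\big)\delta .
\]
With this choice, $\spfi(\tau^{\dall})\leq\gamma^{-b/m+o(1)}$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

\subsection{A Lower Bound for All Local Rules}
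\begin{theorem}\label{thm:lower}
Uniformly over the unanimous procedures with $\tfa(\tau)\geq\gamma$,
\[
\add(\tau)\geq t_0+\big(K_m\theta(\omega)-o(1)\big)\delta .
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

Theorems~\ref{thm:errors}--\ref{thm:lower} together give our main result.

\begin{theorem}\label{thm:main}
Let $\gamma\to\infty$ with $\alpha\geq\gamma^{-b/m+\varepsilon}$ for some fixed $\varepsilon>0$. Then
\[
K_m\theta(\omega)-o(1)\ \leq\ \ex(\gamma,\alpha)\left(\frac{2\ln\gamma}{mI^2}\right)^{-\frac{m-1}{2m}}\ \leq\ K_m\theta(\chi)+o(1).
\]
Thus $\ex(\gamma,\alpha)$ has the exact order $(\ln\gamma)^{(m-1)/(2m)}$ in every network, and the middle expression converges to $K_m\theta(\chi)$ if $\omega=\chi$. For $m=2$ and $\omega=\chi$,
\[
\ex(\gamma,\alpha)\sim\frac56\left(\frac{3\pi}{2}\ln\gamma\right)^{1/4}\sqrt{\frac{\chi}{2I}} .
\]
\end{theorem}

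\noindent{\bf Remark:} The factor $\theta$ arises because a sensor reports the same bit to all the sets that contain it. Suppose that the critical sets are $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$. If sensor 1 lowers its threshold, then sensors 2 and 3 must both raise theirs, and the slot is useless to $\{2,3\}$. By Theorem~\ref{thm:main}, the excess delay is larger by the factor $\sqrt{3/2}$ than it is for a single pair. If the critical pairs form a bipartite graph, there is no such penalty.

\subsection{Rules That Do Not Use the Clock}
Call a unanimous procedure {\em regenerative} if, for each $s$, the decision $D_k^{(s)}$ is one fixed function of the string $(X_{j+1}^{(s)},\dots,X_k^{(s)})$, where $j\leq k$ is the last time at which $C_j^{(s)}=0$. The function may depend on $s$ and $\gamma$, but not on $k$. This class contains $\all$, $\hall$, and every hysteresis between two nonnegative $\CUSUM$ levels. Let $e_m>0$ be the expected maximum of $m$ independent standard normal variables.

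\begin{theorem}\label{thm:regen}
Uniformly over the regenerative procedures with $\tfa(\tau)\geq\gamma$,
\[
\add(\tau)\geq t_0+(e_m-o(1))\beta .
\]
If every minimal set is critical, then both $\all$ and $\hall$ attain this bound.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:regen}.\end{IEEEproof}

The delay expansion for $\all$ is of the kind found in \cite{mei}, \cite{tk}. The new part of Theorem~\ref{thm:regen} is the lower bound over the whole class.

\section{Numerical Results}
We evaluate the constants for the seven--node hexagonal deployment of \cite{pkk}, in which $I=1/2$. Its minimal sets are $\{1,3,4\}$, $\{1,2,4\}$, $\{2,4,5\}$, $\{4,5,7\}$, $\{4,6,7\}$ and $\{3,4,6\}$. The colour classes $\{4\}$, $\{1,5,6\}$ and $\{2,3,7\}$ show that $m=\omega=\chi=3$. Hence $t_0=\frac23\ln\gamma$, and Theorem~\ref{thm:kappa} gives $1.47<K_3<1.63$.

For any fixed $\alpha$, the minimum excess delay is therefore asymptotic to $C(\ln\gamma)^{1/3}$, with $2.04<C<2.26$. For $\all$ and $\hall$ the excess is asymptotic to $e_3\beta\approx1.38\,(\ln\gamma)^{1/2}$. These two expressions cross at a value of $\ln\gamma$ between 10 and 19. They omit lower order terms, and we have not run simulations. We therefore claim no gain at the values $\gamma\leq10^5$ simulated in \cite{pkk}.

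\section{Conclusion}
Under unanimous fusion, the least possible excess delay has order $(\ln\gamma)^{(m-1)/(2m)}$. It is attained by ordinary $\CUSUM$ detectors with scheduled thresholds, whereas regenerative rules cannot go below the order $\sqrt{\ln\gamma}$. We have not determined the coefficient when $\omega<\chi$, or the exact value of $\kappa_m$ for $m\geq3$. The regime in which $\alpha$ is much smaller than $\gamma^{-b/m}$, and the path--loss sensing model, also remain open.

\appendices
\section{Proof of Theorem~\ref{thm:kappa}}\label{app:kappa}
Points that are not $\geq0$ can be discarded, and coordinates above 1 can be lowered to 1. So we may assume that $Q\subset[0,1]^m$. We may also assume that $\one\in Q$, since otherwise the integral is infinite. Write $\varrho(x)=m\,d(x,Q)$, which is the $\ell_1$ distance from $x$ to the nearest point of $Q$ above it.

\subsection{Bounds for General $m$}
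The set $\{\varrho\leq t\}$ has volume at most $|Q|t^m/m!$. Therefore
\[
\int_{[0,1]^m}\varrho\ \geq\ \int_0^\infty\Big(1-\frac{|Q|t^m}{m!}\Big)^+dt=\frac{m}{m+1}\Big(\frac{m!}{|Q|}\Big)^{1/m},
\]
which is the lower bound. The choice $Q=\{\one\}$ gives $\kappa_m\leq1/2$.

For the other upper bound, let $Q$ consist of a unit rate Poisson process in $[0,R+t]^m$ and a grid of mesh $t/m$ that covers $[0,R]^m$. For $x\in[0,R]^m$ we have $\varrho(x)\leq t$, and
\[
\Ex\varrho(x)\leq\int_0^\infty e^{-u^m/m!}du=\Gamma(1+1/m)(m!)^{1/m}.
\]
By scaling, the average of $\varrho$ over $[0,R]^m$ is at least $m\kappa_mR|Q|^{-1/m}$. Take expectations and apply Jensen's inequality. The bound follows because $\Ex|Q|/R^m\to1$ as $R\to\infty$ and then $t\to\infty$.

\subsection{The Case $m=2$}
\begin{lemma}\label{lem:stair}
If $E$ is a union of at most $p$ rectangles of the form $[0,a]\times[0,b]$, then
\[
\int_E(1-x_1-x_2)\,dx\leq\psi(p):=\frac16\Big(1-\frac1{(2p+1)^2}\Big).
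\]
\end{lemma}
\begin{IEEEproof}
Intersecting $E$ with the unit square does not decrease the integral. So let the outer corners be $(a_l,b_l)$, with $0=a_0\leq a_1\leq\dots\leq a_p\leq1$ and $1\geq b_1\geq\dots\geq b_p\geq b_{p+1}=0$. Put
\[
z_{2l}=1-a_l-b_{l+1}\quad(0\leq l\leq p),\qquad z_{2l-1}=a_l+b_l-1\quad(1\leq l\leq p).
\]
Integration over the strips $[a_{l-1},a_l]\times[0,b_l]$ shows that the integral equals $\frac16(1-\sum_l z_l^3)$. Moreover, $\sum_l z_l=1$, $z_l+z_{l+1}\geq0$ and $z_{2p}\geq0$.

Whenever $z_l<0$, replace the pair $(z_l,z_{l+1})$ by $(0,z_l+z_{l+1})$. These pairs are disjoint. The replacement lowers the sum of cubes by $-3z_lz_{l+1}(z_l+z_{l+1})\geq0$. We are left with $2p+1$ nonnegative numbers of sum 1, and the sum of their cubes is at least $(2p+1)^{-2}$.
\end{IEEEproof}

Reflect the square, so that $x$ is assigned to a point $q\leq x$ with the largest coordinate sum. List $Q$ as $q^1,q^2,\dots$ in order of decreasing sum. The cell of $q^j$ is
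\[
E_j=\{x\in[0,1]^2:\ x\geq q^j,\ x\not\geq q^l\text{ for all }l<j\}.
\]
Only the minimal elements of $\{q^1,\dots,q^{j-1}\}$ matter here, and none of them is $\leq q^j$. Suppose that $r_j$ of them are $\geq q^j$. The remaining ones cut the quadrant above $q^j$ down to a rectangle. Hence, up to a null set, $E_j-q^j$ is a union of at most $r_j+1$ rectangles as in Lemma~\ref{lem:stair}. A point counted in $r_j$ is never minimal again, so $\sum_jr_j\leq|Q|$. Since $\psi$ is increasing and concave, for every $t>0$ we obtain
\[
t-\int_{[0,1]^2}\varrho=\sum_j\int_{E_j}\big(t-|x-q^j|_1\big)dx\leq t^3\sum_j\psi(r_j+1)\leq|Q|t^3\psi(2)=\frac4{25}|Q|t^3 .
\]
The choice $t=5/\sqrt{12|Q|}$ gives $\int\varrho\geq5/(3\sqrt{3|Q|})$. Thus $\kappa_2\geq5/(6\sqrt3)$.

Conversely, the L--shape $([0,2]\times[0,1])\cup([0,1]\times[0,2])$ tiles the plane under the lattice $\{z\in\mathbb{Z}^2:z_1\equiv z_2\bmod 3\}$. The mean of $x_1+x_2$ over this shape is $5/3$, and $R^2/3+O(R)$ tiles meet $[0,R]^2$. Letting $R\to\infty$ gives $\kappa_2\leq5/(6\sqrt3)$.

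\section{Proof of Theorem~\ref{thm:errors}}\label{app:errors}
Take $\gamma$ so large that $(m+1)(c-V)\geq mc$. We claim that in every slot the thresholds of every detection set add up to at least $mc$. All thresholds are at least $c-V$, so this holds for sets with more than $m$ sensors. In an idle slot, or during an extra job, every critical set contains a sensor with threshold $+\infty$.

During a regular job, the sensors of a critical set have different colours. They use each offset $\bar q-q_a$ with $a<m$ at most once, and otherwise they use $\bar q-\min_aq_a$, which is the largest offset. Their offsets therefore add up to at least $\sum_{a=1}^m(\bar q-q_a)=0$. This proves the claim.

By \eqref{eq:tail} and independence, $\Pb_\infty\{\tau=k\}\leq Ne^{-mc}=1/(2\gamma)$. Hence
\[
\Ex_\infty[\tau]\geq\sum_{k\geq0}\Big(1-\frac{k}{2\gamma}\Big)^+\geq\gamma .
\]

Now fix $T$, $i$ and $\cN_j\not\subseteq\cN_i$. Let $F_u$ be the event that $C^{(s)}_{T-1+u}\geq c-V$ for all $s\in\cN_j\setminus\cN_i$. Then
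\[
\{\tau\geq T,\ L=j\}\subseteq\bigcup_{u\geq1}\big(\{\zeta\geq u\}\cap\{\tau\geq T\}\cap F_u\big).
\]
The variable $\zeta$ depends only on the post--change observations of $\cN_i$, so it is independent of $\{\tau\geq T\}\cap F_u$. As functions of the independent variables $Z_k^{(s)}$, the event $\{\tau\geq T\}$ is decreasing and $F_u$ is increasing. By Harris's inequality \cite{harris}, such events are negatively correlated. With \eqref{eq:tail}, this gives
\[
\Pb_T^{(i)}\{\tau\geq T,\ L=j\}\leq\Pb_T^{(i)}\{\tau\geq T\}\,e^{-b(c-V)}\sum_{u\geq1}\Pb_T^{(i)}\{\zeta\geq u\}.
\]
The last sum is at most $\zeta^*$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{Two Lemmas}
Let $H=\{y\in\R^m:\bar y=0\}$. For $x=t\one+y$ with $y\in H$, the volume element is $dx=\sqrt m\,dt\,dy$. Let $\phi$ and $\phi_m$ be the standard normal densities on $H$ and on $\R^m$. A Gaussian integral gives $(\int_H\phi^{m/(m+1)})^{(m+1)/m}=J_m$. By H\"older's inequality,
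\begin{equation}\label{eq:holder}
\int_H\phi\,\lambda^{-1/m}\geq J_m\Big(\int_H\lambda\Big)^{-1/m}\qquad\text{for all }\lambda\geq0 .
\end{equation}
Equality holds for the probability density $g$ proportional to $\phi^{m/(m+1)}$.

Consider the $m$ sensors of an affected critical set. We realise the vector $S_u$ of their sums as a Brownian motion, with drift $I$ and variance $2I$ in each coordinate, observed at integer times. For any $c=A/m+O(\ln A)$, define
\[
\xi_u=u\one-\frac{S_u-c\one}{I},\qquad \nu=\inf\{u\geq0:\bar S_u\geq c\},\qquad Y=\frac{\xi_\nu-(c/I)\one}{\beta},\qquad r=\delta^{3/4}.
\]
Then $\xi$ is a driftless Brownian motion started at $(c/I)\one$, and $\bar\xi_\nu=\nu$. For every vector $v$,
\begin{equation}\label{eq:equiv}
S_u\geq c\one+Iv\quad\Longleftrightarrow\quad\xi_u\leq u\one-v .
\end{equation}

\begin{lemma}\label{lem:cross}
We have $\Ex\nu=c/I$ and $\mathrm{Var}\,\nu=O(A)$. The vector $Y$ converges in total variation to a standard normal vector $Y^*$ in $\R^m$, and $\Ex|Y^\perp|^4=O(1)$. The event
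\[
\mathcal{E}=\Big\{|Y^\perp|\leq\ln A,\ \ \sup_{0\leq u\leq\delta^{5/4}}|\xi_{\nu+u}-\xi_\nu|_\infty\leq r\Big\}
\]
has probability $1-o(A^{-p})$ for every $p$.
\end{lemma}
\begin{IEEEproof}
The passage time $\nu$ is inverse Gaussian, with density
\[
c\,(4\pi Iu^3/m)^{-1/2}\exp\{-m(c-Iu)^2/(4Iu)\},
\]
mean $c/I$ and variance $2c/(mI^2)\sim\beta^2/m$. The processes $\bar\xi$ and $\xi^\perp$ are independent. So, given $\nu$, the vector $Y^\perp$ is centred normal on $H$ with variance $\nu/t_0$ in each direction. Since $\bar Y=(\nu-c/I)/\beta$, the density of $Y$ converges pointwise to $\phi_m$, and Scheff\'e's lemma applies. The conditional law of $Y^\perp$ also gives the moment bound. It gives the tail bound as well, because $\Pb\{\nu>2t_0\}$ is exponentially small in $A$. Finally, by the strong Markov property and the reflection principle, the supremum exceeds $r$ with probability at most $4m\exp(-I\delta^{1/4}/4)$.
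\end{IEEEproof}

A slot can serve only one job. We therefore need a good rounding pattern whose levels are evenly spread.

\begin{lemma}\label{lem:pattern}
For every $\eta'>0$ there are a lattice--periodic multiset $\Pi\subset\R^m$ and a number $R$ with the following properties.
\begin{enumerate}
\item The function $d(\cdot,\Pi)$ is at most $R$, and its mean over a period is at most $\kappa_m+\eta'$.
\item Let $E\subset H$ be bounded, and let $E^{+R}$ be its $R$--neighbourhood in $H$. The number of $q\in\Pi$ with $q^\perp\in E$ and with $\bar q$ in a given interval of length $t$ is at most $\sqrt m\,|E^{+R}|\,(t+\eta')$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Choose a finite $Q^*\subset[0,1]^m$ that contains $\one$ and comes within $\eta'$ of the infimum defining $\kappa_m$. For a large integer $l$, let $\Lambda$ be the lattice obtained from $\mathbb{Z}^m$ by replacing the second basis vector $(0,1,0,\dots,0)$ with $(1/l,1,0,\dots,0)$. The unit cube tiles $\R^m$ under $\Lambda$.

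The levels of $\Lambda$ are the multiples of $h=1/(ml)$, and $\Lambda\cap H$ is a lattice of full rank in $H$. So $\Lambda$ has a fundamental domain of volume 1 of the form $F_0+[0,h)\one$, with $F_0\subset H$ bounded. Place a translate of this domain at each point of a coset of $\Lambda$. The translates are disjoint. Comparing volumes, the coset has at most $\sqrt m\,|E^{+R_0}|(t+h)$ points of the kind counted in 2), where $R_0=\sup_{y\in F_0}|y|$.

Now take $\Pi=|Q^*|^{1/m}(Q^*+\Lambda)$, with $l$ so large that $|Q^*|^{1/m}h\leq\eta'$. Both properties follow by scaling.
\end{IEEEproof}

\subsection{Choice of $Q$}
Fix $\eta\in(0,1/2)$, and put $M=\binom{\chi}{m-1}$. Let $G=\{y\in H:y_m=\min_ay_a\}$. By symmetry, $mg$ is a probability density on $G$, and $m\int_G\phi\,(mg)^{-1/m}=m^{-1/m}J_m$.

Cover $G$ by the cubes $B$ of a grid in $H$. We choose a function $p$, equal to a constant $p_B$ on each of these cubes, such that
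\begin{equation}\label{eq:p}
\sum_B|B|p_B\leq1,\qquad p(y)\asymp(1+|y|)^{-2m},\qquad m\int_G\phi\,p^{-1/m}\leq(1+\eta)m^{-1/m}J_m .
\end{equation}
To obtain $p$, add a small multiple of $(1+|y|)^{-2m}$ to $mg$, multiply by a constant slightly below 1, and take the infimum on each cube. If the grid is fine enough, \eqref{eq:p} holds by dominated convergence. The grid and $p$ do not depend on $\gamma$. Put
\[
\ell_B=\delta\left(\frac{\sqrt m\,M}{(1-\eta)p_B}\right)^{1/m}.
\]
The sum $\sum_B|B|p_B^{1-1/m}$ is finite. So we can fix $\eta'\leq\eta$, independent of $\gamma$, with $\eta'\sum_B|B|p_B\ell_B\leq\eta\delta/2$. Let $\Pi$ and $R$ be given by Lemma~\ref{lem:pattern}.

Define $Q$ as the union, over the cubes $B$ that meet $G\cap\{|y|\leq\ln A\}$, of
\[
Q_B=\{q\in\ell_B\Pi:\ \bar q\geq0,\ \mathrm{dist}(q^\perp,\beta B)\leq mR\ell_B\}.
\]
For these cubes, $\ell_B=O(\delta\ln^2A)=o(\beta)$. In particular, $I|q^\perp|_\infty\leq V$ for large $\gamma$. If $q\geq x$, then $|q-x|\leq m(\bar q-\bar x)$. Hence, for each of these cubes,
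\begin{equation}\label{eq:dQ}
d(x,Q)\leq\ell_B\,d(x/\ell_B,\Pi)\leq R\ell_B\qquad\text{if }\bar x\geq0\text{ and }x^\perp\in\beta B .
\end{equation}

We next bound the time that a job spends in the queue. Use Lemma~\ref{lem:pattern} and the identity $\delta^m=\beta^{m-1}$. The number of jobs released in any closed interval of length $t$ is at most
\[
(1+o(1))(1-\eta)\sum_B|B|p_B(t+\eta'\ell_B)+N\Big(\frac t\delta+1\Big)\ \leq\ t+\eta\delta
\]
for large $\gamma$. Suppose that a job released at time $t$ is served in slot $k$. Let $k_0$ be the last idle slot before $k$, or 0 if there is none. The $k-k_0$ jobs served after $k_0$ and up to $k$ were all released in $[k_0,t]$. Thus $k-k_0\leq t-k_0+\eta\delta$, and
\begin{equation}\label{eq:wait}
t\leq k\leq t+\eta\delta .
\end{equation}

\subsection{Events That Affect a Critical Set}
All estimates below are uniform in $T$. List the sensors of an affected critical set in order of colour, and put $x=\xi_\nu+(r+T-1)\one$. Obtain $x'$ from $x$ by moving a smallest coordinate to the last place. Obtain $Y'$ from $Y$ in the same way, so that
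\[
x'=\beta Y'+t\one,\qquad t=c/I+r+T-1 .
\]
Let $F$ be the set of colours of the $m-1$ sensors that were not moved.

On $\mathcal{E}$, choose $q\in Q$ that attains $d(x',Q)$, and let $k=T-1+u$ be the slot that serves $(q,F)$. By \eqref{eq:dQ} and \eqref{eq:wait},
\[
\nu\leq u\leq\nu+r+d(x',Q)+\eta\delta\leq\nu+\delta^{5/4}.
\]
Hence $\xi_u+(T-1)\one\leq x$, and the sensor in position $a$ of $x'$ has sum at least $c+I(k-x'_a)$. We have $k\geq\bar q$ and $x'\leq q$, and also $x'_m=\min_ax'_a\leq\min_aq_a$. So all $m$ sums meet their thresholds in slot $k$. Therefore, on $\mathcal{E}$,
\begin{equation}\label{eq:path}
\zeta\leq\nu+r+\eta\delta+\delta f_\gamma(Y'),\qquad
f_\gamma(z):=\frac{\ell_B}{\delta}\,d\Big(\frac{\beta z+t\one}{\ell_B},\Pi\Big)\quad\text{for }z^\perp\in B .
\end{equation}

By \eqref{eq:p}, $f_\gamma(z)\leq C(1+|z^\perp|)^2$, with $C$ independent of $\gamma$ and $t$. By Lemma~\ref{lem:cross} and the Cauchy--Schwarz inequality, $\Ex f_\gamma(Y')$ changes by $o(1)$ if $Y$ is replaced by $Y^*$. After this replacement, $Y'$ has density $m\phi_m$ on $\{z:z^\perp\in G\}$.

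For a fixed cube $B$, the ratio $\ell_B/\delta$ is constant and $\beta/\ell_B\to\infty$. The integral of an $L^1$ function against a bounded periodic function whose period shrinks to zero converges, uniformly in the shift, to the integral of the first times the mean of the second. (This is clear for indicators of boxes, and extends by approximation.) Apply this on each cube, and sum by dominated convergence. Using \eqref{eq:p} and \eqref{eq:constants}, we obtain
\[
\limsup_{\gamma\to\infty}\ \sup_T\ \Ex f_\gamma(Y')
\leq(\kappa_m+\eta)\,m\int_G\phi\left(\frac{\sqrt m\,M}{(1-\eta)p}\right)^{1/m}
\leq K_m\theta(\chi)+O(\eta).
\]

It remains to bound the contribution of $\mathcal{E}^c$. By \eqref{eq:dQ} with $x^\perp=0$ and by \eqref{eq:wait}, regular jobs are served with gaps $O(\delta)$. Their thresholds are at most $c+V$. For $u\geq4c/I$, the probability that one of the $m$ sums is below $c+V$ is at most $me^{-Iu/16}$. Hence $\Ex\zeta^2=O(A^2)$, and $\Ex[\zeta;\mathcal{E}^c]=o(1)$. Since $\Ex\nu=t_0+O(1)$ and $r=o(\delta)$, \eqref{eq:path} gives
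\[
\Ex\zeta\leq t_0+\big(K_m\theta(\chi)+O(\eta)+o(1)\big)\delta .
\]

\subsection{The Remaining Events}
If $\cN_i$ contains no critical set, it contains a minimal set $\cN_j$ that is not critical. The extra jobs for $\cN_j$ are served with gaps at most $2\delta$. At such a slot with $u\geq u_0:=(c-V/2)/I$, some sum in $\cN_j$ is below $c-V$ with probability at most $n\exp\{-(Iu-c+V)^2/(4Iu)\}$. The sum of these bounds over $u\geq u_0$ is $o(1)$, because $V^2/A=A^{1/2}$. Thus $\Ex\zeta\leq u_0+O(\delta)$, which is less than $t_0$ for large $\gamma$.

Let $\eta$ decrease to zero slowly enough as $\gamma\to\infty$. This proves the bound on $\zeta^*$. The other assertions follow from \eqref{eq:zeta} and Theorem~\ref{thm:errors}.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Reduction to a Schedule of Thresholds}
Put $W=\lceil(1+\frac1{2m})t_0\rceil$ and $h_0=\ln(AW)$. As in \cite{lai}, there is a $T$ with
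\[
\Pb_\infty\{\tau<T+W\mid\tau\geq T\}\leq W/\gamma .
\]
Indeed, otherwise $\Ex_\infty[\tau]\leq W\sum_{j\geq0}\Pb_\infty\{\tau>jW\}<W\sum_{j\geq0}(1-W/\gamma)^j=\gamma$.

Let $\mathcal{F}$ be generated by the seed and the observations before time $T$. The laws $\Pb_\infty$ and $\Pb_T^{(i)}$ agree on $\mathcal{F}$. Call a past {\em good} if $\tau\geq T$ and $\Pb_\infty\{\tau<T+W\mid\mathcal{F}\}\leq AW/\gamma$. By Markov's inequality, given $\tau\geq T$, the past is good with probability at least $1-1/A$.

Fix a good past, and condition on it. The local decisions of different sensors are now independent. For $1\leq u\leq W$, put
\[
h_u^{(s)}=-\ln\Pb_\infty\{D^{(s)}_{T-1+u}=1\mid\mathcal{F}\}\in[0,\infty].
\]
If all the sensors of a detection set have decision 1 in one of these slots, then $\tau<T+W$. Hence
\begin{equation}\label{eq:budget}
\sum_{s\in\cN_j}h_u^{(s)}\geq A-h_0\qquad\text{for all $j$ and $u$}.
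\end{equation}

Let $\cN_i$ be critical, and set $S_u^{(s)}=0$ for $s\notin\cN_i$. For every $s$, the likelihood ratio of the $u$ new observations of sensor $s$ is then $\exp(S_u^{(s)})$. A change of measure gives
\begin{equation}\label{eq:com}
\Pb_T^{(i)}\{D^{(s)}_{T-1+u}=1,\ S_u^{(s)}<h_u^{(s)}-h_0\mid\mathcal{F}\}\leq e^{-h_0}=\frac1{AW}.
\end{equation}
(If $h_u^{(s)}=\infty$, the probability is zero by absolute continuity.) So, outside an event of probability $n/A$, each decision 1 in these slots implies $S_u^{(s)}\geq h_u^{(s)}-h_0$. By \eqref{eq:budget}, an alarm from $\cN_j$ then implies
\[
\sum_{s\in\cN_j\cap\cN_i}S_u^{(s)}\geq A-(n+1)h_0 .
\]
If $\cN_j\not\supseteq\cN_i$, this sum has at most $m-1$ terms. Its mean is at most $(1-\frac1{2m})A$ for large $\gamma$, and its variance is $O(A)$. The probability that such an alarm occurs for some $j$ and $u$ is therefore $O(1/A)$. If $\cN_j\supseteq\cN_i$, then $\cN_i$ is itself unanimous at the alarm.

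In this appendix, define $c$ and $v_u^{(s)}$ by
\[
mc=A-(m+1)h_0,\qquad h_u^{(s)}-h_0=c+Iv_u^{(s)} .
\]
By \eqref{eq:budget},
\begin{equation}\label{eq:v}
\sum_{s\in\cN_j}v_u^{(s)}\geq0\qquad\text{for every critical set $\cN_j$ and every $u\leq W$}.
\end{equation}
Let $\zeta_i$ be the first $u\leq W$ such that $S_u^{(s)}\geq c+Iv_u^{(s)}$ for all $s\in\cN_i$, with $\zeta_i=\infty$ if there is none. We have shown that $\tau-T+1\geq\zeta_i\wedge W$ outside an event of probability $O(1/A)$. Since $W=O(A)$,
\begin{equation}\label{eq:reduce}
\Ex_T^{(i)}[\tau-T\mid\mathcal{F}]\geq\Ex[\zeta_i\wedge W]-O(1).
\end{equation}

Fix a clique of size $\omega$, and let $\mathrm{av}_i$ denote the average over its $\binom\omega m$ critical sets. We shall prove that, uniformly over all arrays $v$ that satisfy \eqref{eq:v},
\begin{equation}\label{eq:goal}
\mathrm{av}_i\,\Ex[\zeta_i\wedge W]\geq t_0+\big(K_m\theta(\omega)-o(1)\big)\delta .
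\end{equation}
The theorem follows by averaging \eqref{eq:reduce} over $i$ and over the past, since the pasts that are not good cost only $O(t_0/A)=O(1)$. It suffices to prove \eqref{eq:goal} along a subsequence of an arbitrary sequence of arrays with $\gamma\to\infty$.

\subsection{Reduction to Rounding}
Fix $i$, let $v_u$ denote the vector $(v_u^{(s)})_{s\in\cN_i}$, and use the notation of Lemma~\ref{lem:cross}. Since $\bar v_u\geq0$, we have $\zeta_i\geq\nu$. Define
\[
Q_i=\{u\one-v_u^\perp:\ 1\leq u\leq W,\ \bar v_u\leq\sqrt{\beta\delta}\}.
\]
The point with index $u$ has level $u$.

Fix $R>0$, and put $x=\xi_\nu-r\one$. Suppose that $\mathcal{E}$ occurs and that $u=\zeta_i\leq\nu+R\delta$. By \eqref{eq:equiv},
\[
x\leq\xi_u\leq u\one-v_u\leq u\one-v_u^\perp .
\]
Taking levels gives $\bar v_u\leq R\delta+r\leq\sqrt{\beta\delta}$ for large $\gamma$. So the last point belongs to $Q_i$, and $d(x,Q_i)\leq u-\nu+r$. In all cases, therefore,
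\[
(\zeta_i-\nu)\wedge R\delta\ \geq\ \big(d(x,Q_i)\wedge R\delta\big)-r\qquad\text{on }\mathcal{E}.
\]
Also, $\zeta_i\wedge W\geq\nu+((\zeta_i-\nu)\wedge R\delta)-(\nu+R\delta-W)^+$. The last term has mean $O(1)$, because $\mathrm{Var}\,\nu=O(A)$ and $W-R\delta-\Ex\nu$ is of order $A$.

Put $Q_i'=(Q_i-(c/I-r)\one)/\beta$, so that $d(x,Q_i)=\beta\,d(Y,Q_i')$. By Lemma~\ref{lem:cross},
\begin{equation}\label{eq:round}
\Ex[\zeta_i\wedge W]\geq t_0+\delta\,\Ex\big[\beta^{1/m}d(Y^*,Q_i')\wedge R\big]-o(\delta).
\end{equation}
At most $\beta t+1$ points of $Q_i'$ have their level in any interval of length $t$. We may therefore pass to a subsequence along which, for each $i$, the counting measure of $Q_i'$ divided by $\beta$ converges vaguely to a locally finite measure $\mu_i$. Let $\lambda_i$ be the density of the absolutely continuous part of $\mu_i$.

\begin{lemma}\label{lem:zador}
Along this subsequence,
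\[
\lim_{R\to\infty}\ \liminf_{\gamma\to\infty}\ \Ex\big[\beta^{1/m}d(Y^*,Q_i')\wedge R\big]\geq\kappa_m\int_{\R^m}\phi_m\lambda_i^{-1/m}.
\]
\end{lemma}
\begin{IEEEproof}
Put $h=R\beta^{-1/m}$. Let $B$ be a closed cube of side $\epsilon$, and let $B'$ be the subcube of side $\epsilon-mh$ with the same lowest corner. Let $\tilde Q$ consist of $Q_i'\cap B$ together with a grid of $\lceil\epsilon/h\rceil^m$ points that rounds up every point of $B$ at cost at most $h$.

If $x\in B'$, $q\geq x$ and $\bar q-\bar x\leq h$, then $q\in B$. Hence $d(x,\tilde Q)\leq d(x,Q_i')\wedge h$ on $B'$. By the definition of $\kappa_m$ and scaling,
\[
\int_B\big(d(x,Q_i')\wedge h\big)\,dx\geq\kappa_m(\epsilon-mh)^{m+1}|\tilde Q|^{-1/m}.
\]
Since $|\tilde Q|\leq\beta(\mu_i(B)+\epsilon^mR^{-m}+o(1))$, it follows that
\[
\liminf_{\gamma\to\infty}\int_B\big(\beta^{1/m}d(x,Q_i')\wedge R\big)\,dx\geq\kappa_m\epsilon^m\Big(\frac{\mu_i(B)}{\epsilon^m}+R^{-m}\Big)^{-1/m}.
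\]
Multiply by $\min_B\phi_m$, and sum over the dyadic cubes of side $\epsilon$. Let $\epsilon\to0$. By Lebesgue's differentiation theorem and Fatou's lemma, the lower limit in the statement is at least $\kappa_m\int\phi_m(\lambda_i+R^{-m})^{-1/m}$. Monotone convergence as $R\to\infty$ completes the proof.
\end{IEEEproof}

\subsection{How Many Sets Can Use One Slot}
Let $\Omega_\epsilon$ be the open set of vectors whose coordinates differ pairwise by more than $\epsilon$. We claim that, for fixed $\epsilon$ and large $\gamma$, each index $u$ contributes a point of $\Omega_\epsilon$ to at most $\omega-m+1$ of the sets $Q_i'$.

Order the sensors of the clique so that their values $v_u^{(s)}$ are $a_1\leq\dots\leq a_\omega$. By \eqref{eq:v}, $a_1+\dots+a_m\geq0$. Suppose that $u$ contributes a point of $\Omega_\epsilon$ to $Q_i'$, and let $w_1<\dots<w_m$ be the values in $\cN_i$. Then $w_l\geq a_l$ for each $l$, and $\sum_lw_l\leq m\sqrt{\beta\delta}$. Hence $w_l\leq a_l+m\sqrt{\beta\delta}$ for each $l$.

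Suppose that $\cN_i$ omits one of the first $m-1$ sensors, and let $l$ be the first position omitted. Then $w_l\geq a_{l+1}$, and so
\[
w_{l+1}-w_l\leq m\sqrt{\beta\delta}=o(\beta).
\]
This contradicts $w_{l+1}-w_l>\epsilon\beta$. Thus $\cN_i$ contains the first $m-1$ sensors, which leaves $\omega-m+1$ possibilities. The claim is proved.

Pass to the limit, and then let $\epsilon\to0$. The sets $\Omega_\epsilon$ increase to a set of full Lebesgue measure. So the integral of $\sum_i\lambda_i$ over any interval of levels of length $t$ is at most $(\omega-m+1)t$. Writing $\Lambda_i(t)=\int_H\lambda_i(t\one+y)\,dy$, we conclude that
\[
\sqrt m\ \mathrm{av}_i\,\Lambda_i(t)\leq\frac{\omega-m+1}{\binom\omega m}=\theta(\omega)^{-m}\qquad\text{for almost every }t .
\]
Under $\phi_m$, the level is independent of the component in $H$, and the latter has density $\phi$. Apply \eqref{eq:holder} at each level, and then use the convexity of $z\mapsto z^{-1/m}$. This gives
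\[
\mathrm{av}_i\int_{\R^m}\phi_m\lambda_i^{-1/m}\ \geq\ J_m\,\Ex\big[\mathrm{av}_i\,\Lambda_i(\bar Y^*)^{-1/m}\big]\ \geq\ J_m\,m^{1/(2m)}\theta(\omega).
\]
Together with \eqref{eq:round} and Lemma~\ref{lem:zador}, this proves \eqref{eq:goal}.

\section{Proof of Theorem~\ref{thm:regen}}\label{app:regen}
\subsection{The Lower Bound}
Take $W$, $h_0$ and $c$ as in Appendix~\ref{app:lower}. Let $p^{(s)}=\max_{1\leq u\leq W}\Pb_\infty\{D_u^{(s)}=1\}$, attained at $u=u_s$. Since the pre--change drift is negative, $\pi_0:=\inf_k\Pb_\infty\{C_k^{(s)}=0\}$ is positive. The times at which all $n$ $\CUSUM$s vanish form a renewal process, and each slot is a renewal with probability at least $\pi_0^n$. So the mean time between renewals is at most $\pi_0^{-n}$.

Divide time into cycles. A cycle starts at a renewal and ends at the first renewal that is at least $W$ slots later. The cycles are independent and identically distributed, with mean length at most $W\pi_0^{-n}$. Sensor $s$ has decision 1 in slot $W$ of a cycle with probability at least $\pi_0p^{(s)}$, as we see by requiring its $\CUSUM$ to vanish in slot $W-u_s$. By independence and Wald's identity, for each $j$,
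\[
\gamma\leq\Ex_\infty[\tau]\leq W\pi_0^{-2n}\Big/\prod_{s\in\cN_j}p^{(s)} .
\]
Hence, for large $\gamma$, the numbers $h^{(s)}=-\ln p^{(s)}$ satisfy \eqref{eq:budget}. They also satisfy \eqref{eq:com} with $T=1$. So \eqref{eq:reduce} holds with an array $v$ that does not depend on $u$.

Fix a critical set $\cN_i$. Lowering thresholds only decreases $\zeta_i$, so we may assume that $v\in\R^m$ and $\bar v=0$. Then $\zeta_i\geq\max_a\nu_a$, where $\nu_a$ is the first time at which the $a$th Brownian coordinate is at least $c+Iv_a$. We pass to a subsequence on which one of the following cases holds.

Suppose that $\max_av_a/\beta\to\infty$. For any constant $C$, the maximum of the $\nu_a$ is eventually at least the passage time of one coordinate to $c+IC\beta$. Hence $\Ex[\zeta_i\wedge W]\geq c/I+C\beta-O(1)$.

Otherwise $v/\beta\to w$ with $\bar w=0$. The independent variables $(\nu_a-c/I)/\beta$ are bounded in $L^2$ and converge in law to $w_a+Y_a^*$. Truncation at $W$ costs $O(1)$. Thus
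\[
\Ex[\zeta_i\wedge W]\geq t_0+\big(\Ex\max_a(w_a+Y^*_a)-o(1)\big)\beta .
\]
The expectation on the right is a convex symmetric function of $w$. Averaging over permutations of $w$ shows that it is at least its value at $w=0$, which is $e_m$.

\subsection{Attainment by $\all$ and $\hall$}
Let both procedures use a threshold $c$, and put $l=\lceil4c/I\rceil$. If the decision of $\hall$ is 1 at time $k$, then one of two things has happened. Either the $\CUSUM$ was at least $c$ in one of the last $l$ slots, or the sum of its last $l'$ increments is positive for some $l'\geq l$. Therefore
\[
\Pb_\infty\{D_k^{(s)}=1\}\leq le^{-c}+\sum_{l'\geq l}e^{-Il'/4}=O(ce^{-c}).
\]
As in Appendix~\ref{app:errors}, a threshold $c=A/m+O(\ln A)$ then gives $\tfa(\tau^{\hall})\geq\gamma$. The same holds for $\all$, since $\tau^{\hall}\leq\tau^{\all}$.

If every minimal set is critical, every event affects a critical set. Let $\Phi$ be the standard normal distribution function. Both delays are then at most
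\[
1+\sum_{u\geq1}\Pb\{\min_aS_u^{(a)}<c\}
=1+\sum_{u\geq1}\left[1-\Phi\Big(\frac{Iu-c}{\sqrt{2Iu}}\Big)^m\right]
=\frac cI+(e_m+o(1))\beta .
\]
The last step follows from the substitution $u=c/I+x\beta$ and dominated convergence.

\end{document}
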